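# Polynomial Rates for Information-Theoretic Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Theoretic Safe Exploration (ISE; Bottero et al., 2022) learns an unknown constraint by evaluating the safe parameter that reveals most about the safety of some target. Its convergence theorem assumes that the safe set stops growing and that the posterior mean stays bounded. Even then, it guarantees variance $\varepsilon$ only after $\exp(\Omega(1/\varepsilon))$ evaluations. We improve this theorem for the same acquisition function. For every continuous kernel, we remove the assumption on the safe set. For the Gaussian kernel in any dimension, with bounded evaluations and unconstrained targets, we remove both assumptions and prove that $\varepsilon^{-1-o(1)}$ evaluations suffice. No algorithm achieves a smaller exponent. When the targets are confined to a compact interval, we obtain $\varepsilon^{-2-o(1)}$. Some condition on the kernel is necessary: with the Matérn-1/2 kernel, ISE does need exponentially many evaluations.

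## 1 Introduction

When tuning a physical system, we often have to discover which parameters are safe without ever trying an unsafe one. Gaussian process (GP) methods do this by evaluating only parameters whose lower confidence bound clears the safety threshold. Most of them choose among these parameters by posterior variance.

The ISE rule of Bottero et al. (2022) instead maximizes the information gained about the *sign* of the constraint at a target $z$. Their Theorem 1 assumes that, from some iteration $\hat n$ on, the safe set no longer expands and the posterior mean on it is bounded by $M$. It concludes that the variance on the safe set is at most $\varepsilon$ after $N_\varepsilon$ further iterations. Their $N_\varepsilon$ grows at least like $\exp(c_1M^2/\varepsilon)$, with $c_1\approx0.46$, and $\hat n$ is not controlled. They leave convergence to the reachable safe set as an open problem.

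**Our contribution** The exponential arises from considering only the target $z=x$: the sign of a clearly safe parameter carries almost no information. We show that, for the Gaussian kernel, *other* targets force ISE to reduce the variance everywhere. This is the kernel of all experiments in the original paper.

| Setting | Safe set may expand | Mean bound assumed | Cost of variance $\varepsilon$ |
|---|---|---|---|
| Bottero et al. (2022) | no | yes | $\hat n+\exp(\Omega(1/\varepsilon))$ |
| Theorem 1: any continuous kernel | yes | yes | same order, counted over the whole run, without $\hat n$ |
| **Theorem 2:** Gaussian kernel, large domain in $\mathbb R^d$ | yes | no | $\varepsilon^{-1-o(1)}$, optimal |
| Theorem 3: Gaussian kernel, compact interval | yes | no | $\varepsilon^{-2-o(1)}$ |
| Theorem 4: Matérn-1/2 kernel | yes | no | at least $\exp(\Omega(1/\varepsilon))$ |

Theorems 1–3 also identify the parameters that ISE certifies as safe.

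**Related work** Reachability guarantees for variance-based rules go back to Sui et al. (2015). On continuous domains, Prajapat et al. (2024) show that a rule which always evaluates a sufficiently uncertain safe parameter terminates in polynomial time and explores the reachable set. We borrow their connectedness argument. Hübotter et al. (2024) prove polynomial variance rates, under a submodularity assumption, for rules that seek information about function *values*. Neither analysis covers ISE, whose criterion decays exponentially with the squared standardized mean.

The closest work is Bottero et al. (2024), which proves a reachability result for ISE. Its argument again waits for a period without expansion, and in the worst case charges one such period to each added point. To our knowledge, no polynomial variance rate for ISE was previously known.

Several of our tools have precedents. The counting in Theorem 1 is an elliptical potential count (Lattimore and Szepesvári, 2020, Exercise 19.3; Flynn and Reeb, 2024). That analytic kernels extrapolate is well known (Yarotsky, 2013; Karvonen and Oates, 2026), and we quantify it by polynomial truncation, in the spirit of Demanet and Townsend (2019). Lemmas 6 and 7 adapt the commutator view of the Christoffel–Darboux formula (Simon, 2008) to GP posteriors.

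## 2 Problem Statement

Let $\mathcal X\subseteq\mathbb R^d$, and let $k$ be a continuous kernel with $0<k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. The constraint $f\in\mathcal H$ has norm $\|f\|\le B$, and $x$ is safe if $f(x)\ge0$. We know a safe seed $x_0$. We observe $y_n=f(x_n)+\nu_n$, with independent noise $\nu_n\sim\mathcal N(0,\lambda)$.

Evaluations are restricted to an admissible set $\mathcal A\subseteq\mathcal X$ that contains $x_0$. The original setting is $\mathcal A=\mathcal X$. We write $\mathbb B_R$ for the closed ball of radius $R$ around the origin.

**Gaussian processes** We denote by $\mu_n$, $k_n$ and $\sigma_n^2$ the posterior mean, covariance and variance under the prior $\mathrm{GP}(0,k)$. The information capacity is $\gamma_N=\sup\frac12\ln\det(I+K/\lambda)$. The supremum runs over the kernel matrices $K$ of $N$ points in a fixed set that contains all evaluations. For the Gaussian kernel on a ball, $\gamma_N=O(\ln^{d+1}N)$ (Srinivas et al., 2010, Theorem 5).

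**Safe set** Given $\beta_n>0$, let $\ell_n=\mu_n-\beta_n\sigma_n$. We allow any sets $S_n$, determined by the first $n$ observations, with

$$\{x\in\mathcal A:\ell_n(x)\ge0\}\cup\{x_0\}\subseteq S_n\subseteq\mathcal A.\tag{1}$$

Equality on the left gives the *original* safe sets. Their running unions are the *cumulative* safe sets of Bottero et al. (2024).

Iteration $n$ is *calibrated* if $|f-\mu_n|\le\beta_n\sigma_n$ on $\mathcal A$. If all iterations are calibrated, both kinds of safe set contain only safe parameters. By (9) below, this happens with probability at least $1-\delta$ for

$$\beta_n=B+\sqrt{2\gamma_n+2\ln(2/\delta)}.\tag{2}$$

## 3 Information-Theoretic Safe Exploration

**Information gain measure** The ISE criterion depends on the posterior through two quantities:

$$r_n(z)=\frac{|\mu_n(z)|}{\sigma_n(z)},\qquad t_n(x,z)=\frac{k_n(x,z)^2}{\sigma_n^2(z)\,(\sigma_n^2(x)+\lambda)}\in[0,1).$$

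The first measures how settled the sign at $z$ is. The second is the fraction of the variance at $z$ that an evaluation at $x$ removes. Put $c_1=1/(\pi\ln2)$ and $c_2=2c_1-1\approx-0.08$. The approximate mutual information of Bottero et al. (2022, Lemma 1) is $\hat I_n(x,z)=J(r_n(z),t_n(x,z))$, where

$$J(r,t)=\ln2\left[e^{-c_1r^2}-\sqrt{\frac{1-t}{1+c_2t}}\,\exp\left(-\frac{c_1r^2}{1+c_2t}\right)\right].$$

**ISE acquisition function** Throughout the paper, evaluations are selected by

$$(x_{n+1},z_{n+1})\in\operatorname*{arg\,max}_{x\in S_n,\ z\in\mathcal X}\hat I_n(x,z).\tag{3}$$

As in the original paper, we take the maximum to be attained. The target $z_{n+1}$ need not be safe, since only $x_{n+1}$ is evaluated.

## 4 Theoretical Results

A late expansion can bring uncertain parameters into the safe set. For general kernels we therefore count the iterations at which the desired accuracy fails. Let

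$$N(\varepsilon,r)=\min\left\{N\ge1:\frac{2\gamma_N}{N}\le c_1e^{-c_1r^2}\frac{\varepsilon}{\varepsilon+\lambda}\right\},$$

which is finite when $\gamma_N=o(N)$.

**Theorem 1.** *Suppose $\gamma_N=o(N)$. On every run of ISE, the following hold for all $\varepsilon,M,\beta>0$.*

*(a) Fewer than $N(\varepsilon,M/\sqrt\varepsilon)$ iterations have both $\sup_{S_n}|\mu_n|\le M$ and $\sup_{S_n}\sigma_n^2>\varepsilon$.*

*(b) For $0<\eta<f(x_0)$, let $C_\eta$ be the connected component of $x_0$ in $\{x\in\mathcal A:f(x)>\eta\}$. Fewer than $N(\eta^2/(4\beta^2),\beta)$ calibrated iterations have both $\beta_n\le\beta$ and $C_\eta\not\subseteq S_n$.*

*Proof.* See Appendix A.1. ∎

If the safe set stops expanding at $\hat n$, then $\sup_{S_n}\sigma_n^2$ is non-increasing from then on. Part (a) thus recovers the original theorem, up to a constant factor in the inequality that defines $N_\varepsilon$. It also shows that a bounded mean alone implies $\sup_{S_n}\sigma_n^2\to0$.

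The bound in (a) is still exponential. Our main result replaces it by a polynomial one, under the following assumption.

**Assumption G.** The kernel is $k(x,x')=e^{-|x-x'|^2/2}$, the seed satisfies $f(x_0)>0$, and $\beta_n\le p\ln^p(n+3)$ for some constant $p$.

Other lengthscales and output scales reduce to this case by rescaling. Both constant $\beta_n$ and the choice (2), with $\gamma_n$ computed on a ball, are allowed.

**Theorem 2.** *Let Assumption G hold, let $x_0$ be an interior point of $\mathcal A$, and fix $R\ge1$ and $\delta\in(0,1)$. There are constants $C$ and $N_0$ such that, with probability at least $1-\delta$, the following holds for all $N\ge N_0$. If $S_0,\dots,S_N\subseteq\mathbb B_R$ and $\mathcal X$ contains the ball of radius $C\sqrt{\ln N/\ln\ln N}$ around the origin, then*

$$\sup_{x\in\mathbb B_R}\sigma_N^2(x)\le N^{-1+C/\ln\ln N}\tag{4}$$

*and*

$$S_N\supseteq\left\{x\in\mathcal A\cap\mathbb B_R:f(x)\ge N^{-1/2+C/\ln\ln N}\right\}.\tag{5}$$

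*The constants depend only on $d,R,B,\lambda,p,\delta,f(x_0)$ and the radius of a ball around $x_0$ contained in $\mathcal A$.*

*Proof.* See Appendix A.2. ∎

Two situations meet the geometric conditions at every $N$.

- The domain is $\mathcal A=\mathcal X=\mathbb R^d$, the true safe region lies in $\mathbb B_R$, and we use the original safe sets with (2). This is the original algorithm without any change. On the event (9), induction shows that all $S_n$ are safe and hence lie in $\mathbb B_R$.
- The admissible set $\mathcal A$ is bounded, for example a box, and the target in (3) ranges over $\mathcal X=\mathbb R^d$.

In both, the variance is at most $\varepsilon$ at *every* iteration after

$$N_\varepsilon=\varepsilon^{-1-O(1/\ln\ln(1/\varepsilon))}.$$

The idea is that distant targets always have an unsettled sign. When the acquisition value is small, safe parameters must therefore have small covariance with these targets. Analyticity turns this into a small RKHS norm of $k_n(\cdot,x)$, which already gives variance $N^{-1/2+o(1)}$. An exact identity then bounds the covariance by a *product* of two such norms, and this doubles the exponent.

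The rate (4) is optimal, including the order of its correction term.

**Proposition 1.** *For the Gaussian kernel and any evaluations, $\sigma_N^2(x)\ge\lambda/(\lambda+N)$ at every $x$. If all evaluations lie in $\mathbb B_{R'}$ with $0<R'<R$, there is $c>0$ such that $\sup_{\mathbb B_R}\sigma_N^2\ge N^{-1+c/\ln\ln N}$ for all large $N$.*

*Proof.* See Appendix A.2. ∎

A fixed compact domain eventually has no distant targets. In one dimension, two neighboring targets can replace them.

**Theorem 3.** *Let Assumption G hold, and let $\mathcal A=\mathcal X$ be a compact interval of positive length. With probability at least $1-\delta$, the following holds. If each $S_n$ with $n\ge\hat n$ contains an interval of length $\rho>0$, then for all $N\ge\max\{N_0,2\hat n\}$,*

$$\sup_{\mathcal X}\sigma_N^2\le N^{-1/2+C/\ln\ln N},\qquad S_N\supseteq\left\{x\in\mathcal X:f(x)\ge N^{-1/4+C/\ln\ln N}\right\}.$$

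*Here $C$ and $N_0$ depend only on $\mathcal X,f,\lambda,p,\delta$ and $\rho$. On the same event, the cumulative safe sets satisfy the hypothesis for some run-dependent $\hat n$ and $\rho$.*

*Proof.* See Appendix A.3. ∎

Neither polynomial rate extends to all kernels.

**Theorem 4.** *Let $k(x,x')=e^{-|x-x'|}$ and $\mathcal A=[-R,R]\subseteq\mathcal X\subseteq\mathbb R$. Suppose that $|x_0|<R$, that $f(x_0)>0$, and that $f$ is negative somewhere in $\mathcal A$. Let $\beta_n=b\sqrt{\ln(n+3)}$, with $b$ sufficiently large in terms of $B,R,\lambda,\delta$. There is $c>0$ such that, with probability at least $1-\delta$, all iterations are calibrated and*

$$\sup_{S_N}\sigma_N^2\ge\sigma_N^2(x_0)\ge\frac{c}{\ln(N+3)}\qquad\text{for all }N.$$

*Proof.* See Appendix A.4. ∎

With this kernel, the most informative evaluation is always as close to the target as possible. Distant targets then give ISE no reason to evaluate the interior of the safe set.

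## 5 Discussion and Limitations

Our theorems concern the ISE rule, and they do not show that it outperforms variance-based rules. Theorem 2 shows that it attains the optimal exponent for the variance, although it optimizes a different objective. The constants are not optimized, and $1/\ln\ln N$ decays slowly.

For a bounded domain that contains $\mathbb B_L$, Theorem 2 applies up to $N=\exp(\Theta(L^2\ln L))$. We have not proved a polynomial rate as $N\to\infty$ when $d\ge2$ and the targets are confined to a fixed compact set. In that case only Theorem 1 applies. We also do not know whether the exponent in Theorem 3 is sharp.

The inclusion (5) covers safe regions that are disconnected from the seed. This relies on the analyticity of $f$, which is a strong modeling assumption.

## 6 Conclusion

The convergence of ISE does not require the safe set to stop growing, and its speed depends sharply on the kernel. With the Matérn-1/2 kernel, the variance decays no faster than logarithmically. With the Gaussian kernel and unconstrained targets, the same rule attains the optimal rate $N^{-1+o(1)}$ and certifies the safe region up to a margin of $N^{-1/2+o(1)}$.

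## Appendix A: Proofs

For the two specific kernels we work in the RKHS on all of $\mathbb R^d$, to which $f$ extends with the same norm. Write $\phi_x=k(\cdot,x)$ and

$$\langle u,v\rangle_n=\langle u,v\rangle+\frac1\lambda\sum_{i=1}^nu(x_i)v(x_i),\qquad P_n=\Big(I+\frac1\lambda\sum_{i=1}^n\phi_{x_i}\otimes\phi_{x_i}\Big)^{-1}.$$

When $n$ is fixed, let $\kappa_x=k_n(\cdot,x)=P_n\phi_x$. We use the standard facts

$$\langle u,\kappa_x\rangle_n=u(x),\qquad\|\kappa_x\|\le\sigma_n(x)=\|P_n^{1/2}\phi_x\|\le1,\tag{6}$$

$$\sigma_n^2(x)=\sup_{u\ne0}\frac{u(x)^2}{\|u\|_n^2}=\min_{w\in\mathbb R^n}\Big\{\Big\|\phi_x-\sum_iw_i\phi_{x_i}\Big\|^2+\lambda|w|^2\Big\}.\tag{7}$$

Finally, put $g_n=\ln(1+\sigma_n^2(x_{n+1})/\lambda)$.

### A.1 General kernels

**Lemma 1.** *The function $J$ is strictly increasing in $t\in[0,1)$, and*

$$\pi^{-1}te^{-c_1r^2}\le J(r,t)\le\ln2\;t\,(1+c_1r^2)e^{-c_1r^2}.$$

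*Consequently, if $0\le r_*\le\inf_{\mathcal X}r_n$, then for all $x\in S_n$ and $z\in\mathcal X$,*

$$c_1t_n(x,z)\,e^{-c_1r_n(z)^2}\le(1+c_1r_*^2)e^{-c_1r_*^2}\,g_n.\tag{8}$$

*Proof.* Write $J=\ln2\,e^{-c_1r^2}(1-\sqrt q\,e^{-w})$, where

$$q=\frac{1-t}{1+c_2t},\qquad w=\frac{c_1r^2|c_2|t}{1+c_2t}\in[0,c_1r^2t].$$

As $t$ grows, $q$ strictly decreases and $w$ does not decrease. This gives monotonicity. The lower bound follows from $1-\sqrt q\,e^{-w}\ge(1-q)/2\ge c_1t$. Since $\sqrt q\ge q\ge1-t$, we also have $1-\sqrt q\,e^{-w}\le t+w$, which gives the upper bound.

By Cauchy–Schwarz,

$$t_n(x_{n+1},z_{n+1})\le\frac{\sigma_n^2(x_{n+1})}{\sigma_n^2(x_{n+1})+\lambda}\le g_n.$$

Apply the two bounds to $\hat I_n(x,z)\le\hat I_n(x_{n+1},z_{n+1})$. Since $(1+s)e^{-s}$ decreases on $s\ge0$, we obtain (8). ∎

**Lemma 2.** *For every finite set $T$ of iterations, $\sum_{n\in T}g_n\le2\gamma_{|T|}$.*

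*Proof.* Discarding the evaluations selected at iterations outside $T$ can only increase each variance. The resulting sum is $\ln\det(I+K/\lambda)$ for the remaining points, by the chain rule for determinants. ∎

**Lemma 3.** *Let $A\subseteq\mathcal A$ be connected and contain $x_0$. If $\ell_n>0$ on $A\cap S_n$, then $A\subseteq S_n$.*

*Proof.* By (1), $A\cap S_n=A\cap\{\ell_n>0\}=A\cap\{\ell_n\ge0\}$. This set is open and closed in $A$, and it contains $x_0$. ∎

**Proof of Theorem 1.** Call iteration $n$ *$(\varepsilon,r)$-unresolved* if some $x\in S_n$ has $\sigma_n^2(x)>\varepsilon$ and $r_n(x)\le r$. At such an iteration, (8) with $z=x$ and $r_*=0$ gives

$$g_n>c_1e^{-c_1r^2}\frac{\varepsilon}{\varepsilon+\lambda}.$$

By Lemma 2, there cannot be $N(\varepsilon,r)$ such iterations. Each iteration in (a) is $(\varepsilon,M/\sqrt\varepsilon)$-unresolved, which proves (a).

At an iteration in (b), Lemma 3 provides $x\in C_\eta\cap S_n$ with $\ell_n(x)\le0$. Together with calibration, this gives

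$$-\beta_n\sigma_n(x)\le\mu_n(x)\le\beta_n\sigma_n(x),\qquad\eta<f(x)\le2\beta_n\sigma_n(x).$$

The iteration is therefore $(\eta^2/(4\beta^2),\beta)$-unresolved. ∎

### A.2 The Gaussian kernel with distant targets

**The good event** We use the self-normalized inequality in Hilbert spaces (Abbasi-Yadkori, 2012; Whitehouse et al., 2023, Theorem 1). Let $\xi_n=\lambda^{-1}\sum_{i\le n}\nu_i\phi_{x_i}$, and let $K_n$ be the kernel matrix of the data. The inequality states that, with probability at least $1-\delta/2$,

$$\|P_n^{1/2}\xi_n\|^2\le\ln\det(I+K_n/\lambda)+2\ln(2/\delta)\quad\text{for all }n.$$

We have $\mu_n-f=P_n(\xi_n-f)$. Adding a Gaussian tail bound, with probability at least $1-\delta$ the following hold for all $n$:

$$\|\mu_n-f\|_n\le B+\sqrt{\ln\det(I+K_n/\lambda)+2\ln(2/\delta)},\qquad|\nu_n|\le\sqrt{2\lambda\ln(8n^2/\delta)}.\tag{9}$$

We work on this event in A.2 and A.3. Fix a sufficiently large $N$, and suppose that $x_1,\dots,x_N\in\mathbb B_R$. Let $\Lambda$ be a sufficiently large fixed power of $\ln N$. Then, for all $n\le N$,

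$$\|\mu_n\|\le\Lambda,\qquad|\mu_n-f|\le\Lambda\sigma_n,\qquad|y_n|\le\Lambda,\qquad\ell_n\ge f-2\Lambda\sigma_n.\tag{10}$$

By Lemma 2, we can also **fix an iteration $n\in[N/2,N)$ with $g_n\le\Lambda/N$**.

Set $D=\lceil30\ln N/\ln\ln N\rceil$. We write $a\preceq b$ if $a\le e^{CD}b$, for a constant $C$ with the dependencies allowed in the theorem being proved. Every fixed power of $\ln N$ is $o(e^D)$.

**Truncation** The functions $e_\alpha(x)=e^{-x\cdot x/2}x^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Elements of $\mathcal H$ extend to entire functions. For $\zeta\in\mathbb C^d$, we set $\phi_\zeta=\sum_\alpha e_\alpha(\zeta)e_\alpha$ in the complexification of $\mathcal H$.

Let $\Pi$ project onto the span of the $e_\alpha$ with $|\alpha|\le D$. Since $D!=N^{30-o(1)}$, all complex $|\zeta|\le R+1$ satisfy

$$\|(I-\Pi)\phi_\zeta\|\le\Big(e^{|\zeta|^2}\sum_{j>D}\frac{|\zeta|^{2j}}{j!}\Big)^{1/2}\le N^{-10}.\tag{11}$$

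Both $\mu_n$ and $\kappa_x$, for $x\in\mathbb B_R$, are finite combinations of the $\phi_a$ with $a\in\mathbb B_R$. Since $\|(K_n+\lambda I)^{-1}\|\le1/\lambda$, their coefficients have $\ell^1$ norm at most $N\Lambda/\lambda$ and $1+N/\lambda$, respectively. Both are at most $N^2$, so

$$\|(I-\Pi)\mu_n\|\le N^{-8},\qquad\|(I-\Pi)\kappa_x\|\le N^{-8}.\tag{12}$$

A *cube of side $s$* means a set $a+[0,s]^d$ with $a\in\mathbb C^d$.

**Lemma 4 (continuation).** *Let $Q$ be a cube of side $s$ whose coordinates have modulus at most $L$.*

*(a) Every polynomial $q=\sum q_\alpha\zeta^\alpha$ of degree at most $D$, with coefficients in a normed space, satisfies*

$$\sum_\alpha\|q_\alpha\|\le\big(2e(1+L)/s\big)^{dD}\sup_Q\|q\|.$$

*(b) Suppose $Q\subseteq\{|\zeta|\le R+1\}$, and let $T$ be a linear map of norm at most one from $\mathcal H$ to a Hilbert space. Then, with a constant depending only on $d,R,s$,*

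$$\sup_{|\zeta|\le R+1}\|T\phi_\zeta\|\preceq\sup_{\zeta\in Q}\|T\phi_\zeta\|+N^{-10}.$$

*In particular, this applies to $T\phi_\zeta=u(\zeta)$ whenever $\|u\|\le1$.*

*Proof.* In one variable, interpolate at $D+1$ equally spaced nodes. The $\ell^1$ norms of the coefficient vectors of the Lagrange polynomials sum to at most

$$\sum_{j=0}^D\frac{(1+L)^D}{(s/D)^D\,j!\,(D-j)!}\le\big(2e(1+L)/s\big)^D.$$

Tensor product interpolation gives (a).

For (b), apply (a) to the polynomial $e^{\zeta\cdot\zeta/2}\,T\Pi\phi_\zeta$. On $|\zeta|\le R+1$, its monomials are bounded by $(R+1)^D$ and the factors $e^{\pm\zeta\cdot\zeta/2}$ are bounded by a constant. The truncation error is controlled by (11). ∎

**Lemma 5 (distant targets).** *Let $Z=[3\sqrt D,4\sqrt D]^d$. Then $r_n(z)^2\le2$ for all $z\in Z$, and*

$$\|\kappa_x\|\preceq\sup_{z\in Z}|k_n(x,z)|+N^{-8}\qquad\text{for all }x\in\mathbb B_R.$$

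*Proof.* For $z\in Z$ we have $|z|^2\ge9D$, so

$$\|\Pi\phi_z\|^2=e^{-|z|^2}\sum_{j\le D}\frac{|z|^{2j}}{j!}\le2^De^{-|z|^2/2}\le e^{-2D}.$$

By (10) and (12), $|\mu_n(z)|\le\Lambda e^{-D}+N^{-8}\le1$.

The function $u=(I-\Pi)\phi_z$ satisfies $u(z)=\|u\|^2\ge1-e^{-2D}$. By (11), it also satisfies $|u(x_i)|\le N^{-10}\|u\|$. Hence (7) gives

$$\sigma_n^2(z)\ge\frac{1-e^{-2D}}{1+N^{-19}/\lambda}\ge\frac12,$$

which proves the first claim.

For the second, write $\Pi\kappa_x=\sum_{|\alpha|\le D}a_\alpha e_\alpha$ and consider

$$q(w)=e^{D|w|^2/2}(\Pi\kappa_x)(\sqrt D\,w)=\sum_{|\alpha|\le D}a_\alpha\frac{D^{|\alpha|/2}}{\sqrt{\alpha!}}w^\alpha.$$

Since $\alpha!\le D^{|\alpha|}$, we have $|a_\alpha|\le|q_\alpha|$. Lemma 4(a) on $[3,4]^d$ gives

$$\|\Pi\kappa_x\|\preceq\sup_{[3,4]^d}|q|\le e^{8dD}\sup_Z|\Pi\kappa_x|.$$

Using (12) on both sides finishes the proof. ∎

Let $x^{(1)}$ denote the first coordinate of $x$, and $\partial$ the derivative in that coordinate.

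**Lemma 6 (commutator identity).** *For all $x,x'\in\mathbb R^d$,*

$$(x^{(1)}-x'^{(1)})\,k_n(x,x')=-\langle\partial\kappa_{x'},\kappa_x\rangle.\tag{13}$$

*For $x,x'\in\mathbb B_R$, the right side has modulus at most $2\sqrt{D+1}\,\|\kappa_x\|\|\kappa_{x'}\|+N^{-6}$.*

*Proof.* Let $\mathsf M$ be multiplication by the first coordinate. Then $\mathsf M\phi_a=a^{(1)}\phi_a-\partial\phi_a\in\mathcal H$, and

$$\langle\mathsf M\phi_a,\phi_b\rangle-\langle\phi_a,\mathsf M\phi_b\rangle=(b^{(1)}-a^{(1)})k(a,b)=-\langle\partial\phi_a,\phi_b\rangle.$$

Multiplication is symmetric for the data term of $\langle\cdot,\cdot\rangle_n$. Therefore all finite combinations $u,v$ of kernel sections satisfy

$$\langle\mathsf Mu,v\rangle_n-\langle u,\mathsf Mv\rangle_n=-\langle\partial u,v\rangle.$$

Taking $u=\kappa_{x'}$ and $v=\kappa_x$ and using (6) gives (13).

For the bound, split $\kappa_x=\Pi\kappa_x+(I-\Pi)\kappa_x$. Since $\|\partial\phi_a\|=1$, we have $\|\partial\kappa_{x'}\|\le N^2$. By (12), the second part contributes at most $N^{-6}$.

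For the first part, $\langle\partial\phi_a,v\rangle=-\partial v(a)$ gives

$$\langle\partial\kappa_{x'},\Pi\kappa_x\rangle=-\langle\kappa_{x'},\partial\Pi\kappa_x\rangle.$$

With $\iota=(1,0,\dots,0)$, we have $\partial e_\alpha=\sqrt{\alpha_1}\,e_{\alpha-\iota}-\sqrt{\alpha_1+1}\,e_{\alpha+\iota}$. Hence $\|\partial\Pi\|\le2\sqrt{D+1}$. ∎

**Proof of Theorem 2.** For $C$ large enough, the hypothesis on the domain gives $Z\subseteq\mathcal X$.

*Step 1: a first rate on the safe set.* Let $x\in S_n$ and $z\in Z$. Lemma 5 and (8), with $r_*=0$, give

$$\frac{k_n(x,z)^2}{1+\lambda}\le t_n(x,z)\le\frac{e^{2c_1}}{c_1}g_n\preceq N^{-1}.$$

By the second part of Lemma 5,

$$\sigma_n^2(x)=\langle\kappa_x,\phi_x\rangle\le\|\kappa_x\|\preceq N^{-1/2}\qquad\text{for all }x\in S_n.\tag{14}$$

*Step 2: the safe set contains a fixed cube.* Since $\|\phi_x-\phi_{x'}\|\le|x-x'|$, the function $f$ is $B$-Lipschitz. So there is a cube $A\subseteq\mathcal A$ centered at $x_0$, with side independent of $N$, on which $f\ge f(x_0)/2$. By (10) and (14), $\ell_n>0$ on $A\cap S_n$ for large $N$. Lemma 3 gives $A\subseteq S_n\subseteq\mathbb B_R$.

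*Step 3: doubling the exponent.* Choose subcubes $A',A''\subseteq A$ with one third of the side of $A$, separated by the same amount in the first coordinate. Lemma 6 and (14) give

$$|k_n(x,x')|\preceq N^{-1}\qquad\text{on }A'\times A''.$$

In each argument, $k_n$ has RKHS norm at most one. Applying Lemma 4(b) to the first argument and then to the second extends the bound to $\mathbb B_R\times\mathbb B_R$. On the diagonal we obtain $\sigma_N^2\le\sigma_n^2\preceq N^{-1}$, which is (4).

Finally, (5) follows from (1) and $\ell_N\ge f-2\Lambda\sigma_N$, after increasing $C$. ∎

**Proof of Proposition 1.** The first claim is (7) with $u=\phi_x$. This argument works for any kernel with unit diagonal.

For the second, take

$$u(x)=e^{-|x|^2/2}(x^{(1)}/R')^j,\qquad j=\left\lfloor\frac{\ln N}{2\ln\ln N}\right\rfloor.$$

Then $|u(x_i)|\le1$, and $\|u\|^2=j!/R'^{2j}\le N$ for large $N$. At the point $(R,0,\dots,0)$, (7) gives

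$$\sigma_N^2\ge\frac{e^{-R^2}(R/R')^{2j}}{N(1+1/\lambda)}.\qquad∎$$

### A.3 The Gaussian kernel on a compact interval

Let $d=1$, and choose $R\ge1$ with $\mathcal X\subseteq[-R,R]$. We keep the event, the notation and the iteration $n$ of A.2. Complex inner products are linear in their first argument. The next lemma bounds the variance using only the covariances with the value and the slope at one point.

**Lemma 7.** *Let $z\in\mathbb R$ and $\zeta=z+s+\mathrm i/4$, with $s$ real and $|s|\le1/4$. Then*

$$\|P_n^{1/2}\phi_\zeta\|^2\le\frac{|k_n(\zeta,z)|^2+|k_n(\zeta,z)|\,|\partial_zk_n(\zeta,z)|}{\sigma_n^2(z)}.$$

*Proof.* Write $\sigma=\sigma_n(z)$ and $v=k_n(\cdot,\bar\zeta)$. Then $\langle w,v\rangle_n=w(\zeta)$ for all $w$, and $\|v\|_n^2$ equals the left side of the claim. Put

$$u=v-\frac{v(z)}{\sigma^2}\kappa_z.$$

Then $\langle u,\kappa_z\rangle_n=u(z)=0$, so

$$u(\zeta)=\|u\|_n^2=\|v\|_n^2-|v(z)|^2/\sigma^2.\tag{15}$$

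Let $w(x)=u(x)/(x-z)$. In the translated orthonormal basis $e_j(\cdot-z)$, division by $x-z$ sends the $j$-th element to $j^{-1/2}$ times the $(j-1)$-th, for $j\ge1$. Hence $w\in\mathcal H$ and $\|w\|\le\|u\|$.

Each data term $w(x_i)\overline{u(x_i)}=(x_i-z)|w(x_i)|^2$ is real. Therefore

$$|\operatorname{Im}\langle w,u\rangle_n|=|\operatorname{Im}\langle w,u\rangle|\le\|u\|_n^2.$$

On the other hand, the reproducing property and (15) give

$$\langle w,u\rangle_n=\frac{\|u\|_n^2}{\zeta-z}-\frac{\overline{v(z)}\,v'(z)}{\sigma^2}+\frac{|v(z)|^2\kappa_z'(z)}{\sigma^4}.$$

The last term is real, and $|\operatorname{Im}(\zeta-z)^{-1}|\ge2$. Taking imaginary parts yields $\|u\|_n^2\le|v(z)||v'(z)|/\sigma^2$. The claim follows from (15). ∎

**Proof of Theorem 3.** Since $n\ge N/2\ge\hat n$, the set $S_n$ contains an interval $Q$ of length $\rho$. Let $z$ minimize $r_n$ over $\mathcal X$, and write $r_*=r_n(z)$ and $\sigma=\sigma_n(z)$. By Proposition 1, $1/\sigma\preceq N^{1/2}$. This lets us absorb the error $N^{-10}$ whenever we use Lemma 4(b) below.

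*Case 1: $r_*\le2\Lambda$.* Put $L=2\Lambda$ and $\eta=\sigma/L^2$. For large $N$, one of the points $z'=z\pm\eta$ lies in $\mathcal X$. The function $\mu_n$ is $\Lambda$-Lipschitz and $\sigma_n$ is $1$-Lipschitz. Thus $\sigma_n(z')\le2\sigma$ and

$$r_n(z')\le\frac{r_*+1/L}{1-L^{-2}}\le r_*+\frac4L,\qquad\text{so}\qquad r_n(z')^2\le r_*^2+12.$$

Applying (8) to the targets $z$ and $z'$ gives

$$|k_n(x,z)|+|k_n(x,z')|\preceq\sigma N^{-1/2}\qquad\text{for }x\in Q.\tag{16}$$

By Lemma 4(b), $|k_n(\zeta,z)|\preceq\sigma N^{-1/2}$ for all complex $|\zeta|\le R+1$. Taking $\zeta=z$ shows that $\sigma\preceq N^{-1/2}$.

Every $u\in\mathcal H$ satisfies $|u''|\le\sqrt3\|u\|$ on $\mathbb R$. Taylor's formula and (16) therefore give

$$|\partial_zk_n(x,z)|\preceq\frac{\sigma N^{-1/2}}{\eta}+\eta\preceq N^{-1/2}\qquad\text{for }x\in Q.$$

The function $\partial_zk_n(\cdot,z)=P_n\partial_z\phi_z$ has norm at most one, so this bound also extends to $|\zeta|\le R+1$. On the segment of Lemma 7 we now have

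$$\|P_n^{1/2}\phi_\zeta\|^2\preceq\frac1N+\frac1{N\sigma}\preceq N^{-1/2}.$$

Lemma 4(b) on this segment, with $T=P_n^{1/2}$, gives $\sup_{\mathcal X}\sigma_n^2\preceq N^{-1/2}$.

*Case 2: $r_*>2\Lambda$.* By (10), $|\mu_n-f|<|\mu_n|/2$ on $\mathcal X$. So this case occurs only if $m=\min_{\mathcal X}|f|>0$, and then $|\mu_n|\ge2m/3$. It follows that

$$\sigma\ge\frac{2m}{3r_*},\qquad\sup_{\mathcal X}\sigma_n\le\frac{\Lambda}{r_*}.$$

By (8), $|k_n(x,z)|\preceq\sigma r_*N^{-1/2}$ on $Q$. Extending this to $x=z$ by Lemma 4(b) gives $\sigma\preceq r_*N^{-1/2}$. Hence $r_*^{-2}\preceq N^{-1/2}$, and again $\sup_{\mathcal X}\sigma_n^2\preceq N^{-1/2}$.

In both cases, the two conclusions follow from $\sigma_N\le\sigma_n$, (10) and (1).

*Cumulative safe sets.* Suppose that $\ell_j(x_0)\le0$ for all $j$. While only $x_0$ has been evaluated, $\mu_j(x)=k(x,x_0)\mu_j(x_0)$ and $\sigma_j(x)\ge\sigma_j(x_0)$, so $\ell_j(x)<0$ for $x\ne x_0$. By induction, only $x_0$ is ever evaluated. Then $\sigma_j^2(x_0)=\lambda/(\lambda+j)$, and (10) gives $\ell_j(x_0)>0$ for large $j$, a contradiction.

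So some $\ell_j$ is positive at $x_0$, and hence on an interval. This interval belongs to all later cumulative safe sets. ∎

### A.4 The Matérn-1/2 kernel

For this kernel, $\mathcal H=H^1(\mathbb R)$ with $\|u\|^2=\frac12\int(u^2+u'^2)$, and $\|\phi_x-\phi_{x'}\|^2\le2|x-x'|$.

**Lemma 8.** *For every $n$ and $z$, the functions $k_n(\cdot,z)$ and $t_n(\cdot,z)$ are positive, strictly increasing to the left of $z$, and strictly decreasing to its right. Moreover, $\sum_{i\le n}k_n(x_i,z)\le\lambda$.*

*Proof.* By (6), $u=\kappa_z$ is the solution in $H^1(\mathbb R)$ of

$$\tfrac12(u-u'')+\lambda^{-1}\sum_iu(x_i)\delta_{x_i}=\delta_z.\tag{17}$$

Let $\psi_+$ be the homogeneous solution equal to $e^x$ to the left of the data. While it is positive, its second derivative is a positive measure. It is therefore positive and strictly increasing everywhere. Symmetrically, the homogeneous solution $\psi_-$ equal to $e^{-x}$ to the right of the data is positive and strictly decreasing.

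Their Wronskian is constant, so for some $a>0$,

$$k_n(x,z)=a\,\psi_+(\min\{x,z\})\,\psi_-(\max\{x,z\}).$$

This proves the claim for $k_n$. For $x\ge z$, the quantity $t_n(x,z)$ is a positive function of $z$ divided by

$$a\,\frac{\psi_+(x)}{\psi_-(x)}+\frac{\lambda}{\psi_-(x)^2},$$

which strictly increases in $x$. The case $x\le z$ is symmetric. Integrating (17) over $\mathbb R$ gives the last claim. ∎

The following auxiliary lemma checks that the lower bound concerns a calibrated algorithm.

**Lemma 9.** *For $b$ large enough in terms of $B,R,\lambda,\delta$, with probability at least $1-\delta$,*

$$|\mu_n(x)-f(x)|\le b\sqrt{\ln(n+3)}\,\sigma_n(x)\qquad\text{for all }n\text{ and }x.$$

*Proof.* The case $n=0$ needs only $b\ge B$. For $n\ge1$, split $[-R,R]$ into $n^4$ equal cells, and put $s_n^2=2\ln(8n^{11}/\delta)$.

Fix a union $U$ of consecutive cells and an integer $1\le m\le n$. Since each $x_i$ is chosen before $\nu_i$ is drawn, the Gaussian exponential martingale gives

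$$\Pr\Big(\#\{i\le n:x_i\in U\}=m,\ \Big|\sum_{i\le n:\,x_i\in U}\nu_i\Big|>s_n\sqrt{\lambda m}\Big)\le2e^{-s_n^2/2}.$$

There are at most $n^9$ pairs $(U,m)$. By a union bound, with probability at least $1-\delta$, none of these events occurs for any $n$, and $|\nu_i|\le s_i\sqrt\lambda$ for all $i$.

By (6),

$$\mu_n(x)-f(x)=-\langle f,\kappa_x\rangle+\lambda^{-1}\sum_i\kappa_x(x_i)\nu_i.$$

The first term has modulus at most $B\sigma_n(x)$. In the second, replace each $x_i$ by the midpoint $\tilde x_i$ of its cell. This changes $\kappa_x(x_i)$ by at most $\sigma_n(x)\sqrt{2R}/n^2$, and the whole term by at most $s_n\sigma_n(x)\sqrt{2R/\lambda}$.

By Lemma 8, $\kappa_x$ takes values in $(0,\sigma_n^2(x)]$ and its superlevel sets are intervals. Let $m(\tau)=\#\{i:\kappa_x(\tilde x_i)>\tau\}$. Integrating over levels and using Cauchy–Schwarz gives

$$\Big|\sum_i\kappa_x(\tilde x_i)\nu_i\Big|\le s_n\int_0^{\sigma_n^2(x)}\sqrt{\lambda m(\tau)}\,d\tau\le s_n\sigma_n(x)\sqrt{\lambda\sum_i\kappa_x(\tilde x_i)}.$$

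By Lemma 8 and the rounding bound, the last sum is at most $\lambda+\sqrt{2R}$. ∎

**Proof of Theorem 4.** Work on the event of Lemma 9.

*Step 1: the acquisition value is at least an inverse polynomial.* Some $x'\in S_n$ has $r_n(x')\le\beta_n$. Indeed, if $\ell_n(x_0)\le0$, calibration shows that $x'=x_0$ works. Otherwise, $\ell_n$ has a zero $x'$ between $x_0$ and an unsafe point of $\mathcal A$.

Since $\sigma_n^2(x')\ge\lambda/(\lambda+n)$, Lemma 1 gives

$$\hat I_n(x_{n+1},z_{n+1})\ge\hat I_n(x',x')\ge\frac{e^{-c_1\beta_n^2}}{\pi(n+\lambda+1)}.$$

Lemma 1 also gives $J(r,t)\le2e^{-c_1r^2/2}$. Hence $r_n(z_{n+1})\le b'\sqrt{\ln(n+3)}$ for a constant $b'\ge b$.

*Step 2: evaluations near the seed require large variance.* Fix an open interval $U\subseteq(-R,R)$ around $x_0$ on which $f\ge f(x_0)/2$. Suppose $x=x_{n+1}\in U$.

If $\ell_n(x)\le0$, then $f(x)\le2\beta_n\sigma_n(x)$.

If $\ell_n(x)>0$, then $x$ is interior to $S_n$. In that case $z_{n+1}=x$, because otherwise moving $x$ slightly towards $z_{n+1}$ would increase $\hat I_n$, by Lemmas 1 and 8. Step 1 and calibration then give $f(x)\le2b'\sqrt{\ln(n+3)}\,\sigma_n(x)$.

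Now fix $N$, and put $\varepsilon=c'/\ln(N+3)$ for a small constant $c'>0$. In both cases, every evaluation $x_{n+1}\in U$ with $n<N$ satisfies

$$\sigma_n^2(x_{n+1})\ge\varepsilon.\tag{18}$$

*Step 3: few evaluations fall near the seed.* Let $h=\varepsilon/16$ and $W=[x_0-h,x_0+h]$. We choose $c'$ small enough that $h\le1$ and $W\subseteq U$.

Once $W$ contains $m$ evaluations, giving them equal weights in (7) shows that $\sigma_n^2\le4h+\lambda/m$ on $W$. This is less than $\varepsilon$ when $m\ge2\lambda/\varepsilon$. By (18), at most $2\lambda/\varepsilon+1$ of the first $N$ evaluations lie in $W$.

Let $u$ be the piecewise linear hat function supported on $W$ with $u(x_0)=1$. Then

$$\|u\|_N^2\le\frac h3+\frac1h+\frac2\varepsilon+\frac1\lambda\le1+\frac1\lambda+\frac{18}\varepsilon.$$

By (7), $\sigma_N^2(x_0)\ge1/\|u\|_N^2\ge c/\ln(N+3)$. ∎
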